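# Universal Private Confidence Regions via Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a subsampling confidence region can be made differentially private at no first-order cost, and we give one algorithm for all such cases. The algorithm treats the estimator as a black box and is purely $\varepsilon$-DP for every estimator. Suppose that *some* mechanism reproduces the estimator to first order. That mechanism may know the data distribution, and it need only be $(\varepsilon',\delta)$-DP for some $\varepsilon'<\infty$ and $\delta<1$. Then our algorithm attains the coverage and radius of non-private subsampling, to any prescribed tolerance. For estimators that vary continuously with the sample size, such a mechanism exists if and only if the sensitivity between *typical* neighboring datasets is negligible. This condition holds whenever Efron's bootstrap is consistent with a Gaussian limit. It also holds for degenerate U-statistics with square-integrable kernels and for cube-root estimators. It fails for the sample maximum, and even for some exactly normal estimators.

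## 1 Introduction

Let $D_n=(X_1,\dots,X_n)$ be an i.i.d. sample from $P$, and let $\hat\theta_n=\hat\theta(D_n)$ estimate a parameter $\theta\in\mathbb R^d$. Subsampling [PR94] turns $\hat\theta_n$ into a confidence region under essentially one hypothesis: the error $T_n=\tau_n(\hat\theta_n-\theta)$ has a limit law at a known rate $\tau_n$. The user needs only a program that computes $\hat\theta$.

Private versions ask for more. Pandey, Sarkar, Loh and Mukherjee [PSLM26] show that it is enough to perturb the estimate and one resampling quantile. Their method handles non-Gaussian limits, but it needs a proved and computable bound of order $o(1/\tau_n)$ on the global or smooth sensitivity. Shoham et al. [SSVL25] instead assume that a private estimator within $o_P(1/\tau_n)$ of $\hat\theta_n$ has been supplied. This leaves open which estimators have such a private version, and whether it can be found without analyzing the estimator.

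### 1.1 Our contributions

**Definition 1.1 (Reproduction).** A sequence of mechanisms $\mathcal A_n$ *reproduces* $\hat\theta$ at $P$ if $\tau_n\|\mathcal A_n(D_n)-\hat\theta_n\|\to0$ in probability.

If a private ball agrees to first order with the subsampling ball, then its center reproduces $\hat\theta$. We relate this property to the following quantity, where $D\sim D'$ means that two datasets differ in one record.

**Definition 1.2 (Typical sensitivity).** For $\omega>0$, let
$$\mathrm{TS}_n(\omega)=\inf_{G:\ P^n(G)\ge1-\omega}\ \ \sup_{D\sim D',\ D,D'\in G}\|\hat\theta(D)-\hat\theta(D')\|.$$

Both neighbors must lie in $G$. The set $G$ depends on the unknown $P$, so $\mathrm{TS}_n$ cannot be used to calibrate noise. We ask:

*Is there a single private resampling algorithm that matches non-private subsampling for every estimator that any private mechanism can reproduce?*

The answer is yes.

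- **A universal algorithm (Theorem 4.6).** Our algorithm CR-BB needs no sensitivity bound and no bound on the data or the parameter. It matches subsampling whenever some private mechanism, even one tailored to $P$, reproduces $\hat\theta$. For a given tolerance, its number of calls on large subsamples does not depend on $n$.
- **A characterization (Theorem 5.1).** Under a mild continuity assumption, $\hat\theta$ can be reproduced privately if and only if $\tau_n\mathrm{TS}_n(\omega)\to0$ for all $\omega>0$. The answer is the same for pure, approximate and Gaussian DP.
- **Applications (Section 6).** Consistency of the bootstrap with a Gaussian limit implies this condition, with no smoothness or linearity assumption. The condition also holds in standard cases where the bootstrap fails.

The tolerance tends to zero after $n\to\infty$. This order of limits is unavoidable in general, even for the sample mean (Proposition 5.2). It can be dropped when the typical sensitivity decays polynomially.

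### 1.2 Comparison with existing works

| Method | Must be supplied besides $\hat\theta,\tau_n$ | Condition for matching the non-private error |
|---|---|---|
| [Smi11] | parameter bounds | normal limit, bias and third-moment bounds |
| [CDK24] | a private estimator | normal limit, resampling consistency |
| [SSVL25] | a private estimator | that estimator reproduces $\hat\theta$ |
| [PSLM26] | a global or smooth sensitivity bound | the bound is $o(1/\tau_n)$ |
| [LRSS25, AAS26] | a finite output range | negligible change under all deletions up to a logarithmic depth |
| This work | nothing | some private mechanism reproduces $\hat\theta$ |

The hypotheses of [PSLM26] imply $\tau_n\mathrm{TS}_n(\omega)\to0$: take $G$ to be the set where their bound is small. Small local, smooth or deletion sensitivity is not necessary, however. Let $P$ be uniform on $[0,1]$, and add $1$ to the mean of $N$ records whenever the fractional part of their sum is below $N^{-1/2}$. With high probability some single deletion moves this estimator by about $1$. Yet the noisy mean reproduces it.

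Steinke and Steinke [SS26] also privatize black boxes using large overlapping subsamples. Their statistical guarantee multiplies the failure probability by the number of evaluations, so it does not preserve the limit law or the coverage.

Our constants are large. When a sensitivity bound is available, [PSLM26] is far more practical.

## 2 Related Work

Black-box privatization begins with subsample-and-aggregate [NRS07]. Our selection step adapts the shifted inverse mechanism [FDY22, LRSS25] in the block form used in [SS26]. Correlated sampling was used for privacy in [GKM21]. The variance bound in Lemma A.1 is a form of the stability of bagging [SBW24]. Domination between subsampling distributions, which we use in Appendix D, is applied to monotone statistics in [BLMS26].

Sensitivity restricted to a *known* set of datasets was introduced in [BBDS13]. The empirical sensitivity of [IKMS26] compares a typical dataset with arbitrary corruptions of it. Chaudhuri and Hsu [CH12] bound private estimation rates through the gross error sensitivity. For linear statistics, bootstrap consistency is classically tied to negligibility of the summands [GZ89, Mam92]. Theorem 6.1 is a statement of this kind for arbitrary statistics.

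## 3 Preliminaries

### 3.1 Differential privacy

A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\varepsilon\Pr(\mathcal A(D')\in E)+\delta$ for all events $E$ and all $D\sim D'$. It is $\varepsilon$-DP if $\delta=0$. Pure privacy parameters add under adaptive composition.

Suppose a loss $\ell(y)$ changes by at most $1$ between neighbors. Then sampling $y$ with density proportional to $e^{-\varepsilon\ell(y)/2}$, relative to a fixed measure, is $\varepsilon$-DP [MT07].

Our results also cover the Gaussian DP notions of [DRS22, PSLM26]. An $\varepsilon$-DP mechanism is $\mu$-GDP with $\mu=2\Phi^{-1}(e^\varepsilon/(1+e^\varepsilon))$. A $(\mu,\delta)$-GDP mechanism with $\delta<1$ is $(\varepsilon,\delta')$-DP for some $\varepsilon<\infty$ and $\delta'<1$.

### 3.2 Assumptions on the estimator

The dimension $d$ and the level $\alpha\in(0,1)$ are fixed. The estimator is measurable, defined at every sample size, and symmetric in the records. The sets $G$ in Definition 1.2 are measurable and symmetric. Subsets of a dataset always mean subsets of its indices. The following is assumed in all asymptotic statements about $\hat\theta$.

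**Assumption 3.1.** The positive sequence $\tau_n$ is nondecreasing and regularly varying with index $\gamma>0$. The variable $\|T_n\|$ converges in law, its limiting CDF $F$ is continuous, and $F(q)=1-\alpha$ has a unique solution $q$.

The non-private region is thus a ball around $\hat\theta_n$ of radius $(q+o_P(1))/\tau_n$. The next assumption, a weak form of Anscombe's condition [Ans52], is used only in Theorem 5.1.

**Assumption 3.2.** For every $a>0$,
$$\lim_{\lambda\uparrow1}\ \limsup_n\ \Pr\big(\tau_n\|\hat\theta_{\lfloor\lambda n\rfloor}-\hat\theta_n\|>a\big)=0.$$

It holds for asymptotically linear estimators and square-integrable U-statistics by a variance computation. It holds for the sample maximum because $\hat\theta_m=\hat\theta_n$ with probability at least $m/n$.

## 4 Private confidence regions for black-box estimators

Our center is a private *draw from the subsampling distribution*, with subsample size $m$ close to $n$. An exact draw has the law of $\hat\theta_m$. We show that the existence of any private version of $\hat\theta$ makes this distribution robust enough to be sampled privately.

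### 4.1 Bounding the influence of one record

For a dataset $E$ with $|E|\ge m$, let $H_E$ be the law of $\tau_m\hat\theta(S)$ for a uniform $m$-subset $S$ of $E$. Write $d_{BL}(H,H')=\sup_\varphi|\int\varphi\,d(H-H')|$, where $\varphi:\mathbb R^d\to[0,1]$ ranges over $1$-Lipschitz functions. Define
$$I(n,m)=\mathbb E\max_{i\le n}d_{BL}(H_{D_n},H_{D_n-i}),$$
where $D_n-i$ omits record $i$. This is a subsampling analogue of the jackknife-after-bootstrap [Efr92].

**Lemma 4.1.** Let $\mathcal A$ be $(\varepsilon,\delta)$-DP with $\delta<1$, and put $c=(1-\delta)/(2+2e^\varepsilon)$. If $\Pr(\|\mathcal A(D_n)-\hat\theta_n\|>a)\le c\,\omega$, then $\mathrm{TS}_n(\omega)\le2a$.

**Lemma 4.2.** For $1\le m<n$ and $\omega>0$,
$$I(n,m)\le\tau_m\mathrm{TS}_m(\omega)+\frac{\omega n^2}{m(n-m)}.$$

### 4.2 From one record to whole blocks

Let $h$ be a symmetric $[0,1]$-valued function of $m$ records. Let $g(E)$ be its average over the $m$-subsets of $E$, and let $M(E)=\max_{i\in E}|g(E)-g(E-i)|$.

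Split $D_n$ uniformly at random into $K$ blocks whose sizes differ by at most one. For $R\subset[K]$, let $D^{-R}$ omit the blocks in $R$.

**Proposition 4.3 (Block deletion).** Suppose $r=k\lceil n/K\rceil<n-m$, and let $v\ge r/(4(n-r-m))$. For every $k$-subset $R$ of $[K]$ and all $t,\beta>0$,
$$\Pr\big(|g(D^{-R})-g(D_n)|>t\big)\le\frac{\mathbb EM(D_{n-r})}{\beta}+2\exp\Big(-\frac{t^2}{2v+2\beta t}\Big).$$

Chebyshev's inequality gives only $v/t^2$, which is of order $1/K$ and cannot pay for a union bound over $R$. When single records have negligible influence, Proposition 4.3 gives a bound exponentially small in $K$. The subsampling distribution then survives the deletion of *any* $k$ blocks.

### 4.3 Algorithm for black-box estimators

Given an accuracy parameter $j\ge2$, set
$$m=\lfloor(1-1/j)n\rfloor,\quad p=(2j^2+1)^d,\quad k=\lceil6\varepsilon^{-1}\log(jp)\rceil,\quad K=k^2(jp)^5,\quad r=k\lceil n/K\rceil.$$
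We take $n\ge K$. For $z$ in the lattice $\Lambda=(j\tau_m)^{-1}\mathbb Z^d$, define
$$w_z(y)=\prod_{l=1}^d(1-j\tau_m|y_l-z_l|)_+.$$
These weights satisfy $\sum_zw_z(y)=1$ for every $y$.

**Algorithm 1 (Pilot).** Let $\bar s$ be the least integer with $2^{\bar s}\ge\log^2n$. For $1\le s\le\bar s$, evaluate $\hat\theta$ on $2^s$ disjoint subsamples of size $n_s=\lfloor n/2^s\rfloor$, and put $\rho_s=2^s/\tau_{n_s}$. Treat each coordinate separately. If $y_{s,i}$ are the values in that coordinate, set
$$\ell_0(y)=\max_{s}\big(\#\{i:|y_{s,i}-y|>2\rho_s\}-2^{s-1}\big)_+.$$
Draw that coordinate of $\theta^\circ$ with density proportional to $(1+y^2)^{-1}e^{-\varepsilon\ell_0(y)/(6d)}$.

**Algorithm 2 (Confidence Regions for Black Boxes, CR-BB).**

1. Run Algorithm 1. Let $\mathcal Z=\{z\in\Lambda:\tau_m\|z-\theta^\circ\|_\infty\le j\}$, ordered lexicographically. Then $|\mathcal Z|\le p$.
2. Split the data into $K$ random blocks. For each $k$-subset $R\subset[K]$, draw $K$ independent uniform $m$-subsets $S$ of $D^{-R}$. Let $\hat g_{R,z}$ be the average of $w_z(\hat\theta(S))$ over these draws.
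3. Draw one $U\sim\mathrm{Unif}(0,1)$. For each $R$, let $u_R$ be the first $z\in\mathcal Z$ with $\sum_{z'\in\mathcal Z,\,z'\le z}\hat g_{R,z'}\ge U$. If there is none, use the last element of $\mathcal Z$.
4. Draw $\tilde\theta\in\mathcal Z$ with probability proportional to $e^{-\varepsilon\ell_1(z)/6}$, where
$$\ell_1(z)=\min\{|A|:A\subset[K],\ u_R=z\text{ for every $k$-subset }R\supset A\}.$$
5. Take $b=\lfloor\sqrt n\rfloor$ disjoint subsamples $S_1,\dots,S_b$ of size $b$. Draw $\tilde Q\in\{0,1/b,\dots,b\}$ with probability proportional to $e^{-\varepsilon\ell_2(y)/6}$, where
$$\ell_2(y)=\big|\#\{i:\tau_b\|\hat\theta(S_i)-\theta^\circ\|\le y\}-(1-\alpha)b\big|.$$
6. Return the closed ball $\mathcal C_{n,j}$ with center $\tilde\theta$ and radius $\tilde Q/\tau_m$.

Step 2 makes at most $K^{k+1}$ calls, which is $\exp(O(\log^2j))$ for fixed $d$ and $\varepsilon$. All other calls together process $O(n\log\log n)$ records. The cost of Steps 3 and 4 does not depend on $n$.

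**Lemma 4.4.** Under Assumption 3.1 alone, $\tau_n\|\theta^\circ-\theta\|=O_P(1)$ and $\tilde Q\to q$ in probability.

**Proposition 4.5 (Finite-sample coupling).** For every estimator and every $n\ge K$, the algorithm can be coupled with a uniform $m$-subset $S$ of $D_n$, whose indices are independent of $D_n$, so that
$$\Pr\Big(\tau_m\|\tilde\theta-\hat\theta(S)\|_\infty>\frac1j\Big)\le\eta_{n,j}:=\frac5j+2^{d+2}p\big(Ke^{-j^2p/4}\big)^k+K^{k+1}I(n-r,m)+L_{n,j}.$$
Here $L_{n,j}=\Pr(\tau_m\|\theta^\circ-\theta\|>j/3)+\Pr(\|T_m\|>j/3)$.

Consider the following conditions on $(\hat\theta,P)$. The mechanisms in (A) and (B) may depend on $P$ and on $\hat\theta$ in any way.

- **(A)** For every $\varepsilon'>0$, some $\varepsilon'$-DP sequence reproduces $\hat\theta$ at $P$.
- **(B)** For some $\varepsilon'<\infty$ and $\delta<1$, some $(\varepsilon',\delta)$-DP sequence reproduces $\hat\theta$ at $P$.
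- **(C)** $\tau_n\mathrm{TS}_n(\omega)\to0$ for every $\omega>0$.
- **(D)** $\max_{an\le m\le(1-a)n}I(n,m)\to0$ for every $a\in(0,1/2)$.

**Theorem 4.6 (Privacy and utility of CR-BB).** Algorithm 2 is $\varepsilon$-DP for every estimator. Under Assumption 3.1, the following hold.

1. (A) $\Rightarrow$ (B) $\Rightarrow$ (C) $\Rightarrow$ (D).
2. For fixed $j$, $\tau_n\cdot\mathrm{radius}(\mathcal C_{n,j})\to(1-1/j)^{-\gamma}q$ in probability.
3. If any of (A)–(D) holds, then
$$\lim_{j\to\infty}\ \limsup_{n\to\infty}\ \big|\Pr(\theta\in\mathcal C_{n,j})-(1-\alpha)\big|=0.$$
4. If $\tau_n\mathrm{TS}_n(n^{-c})=O(n^{-c})$ for some $c>0$, then $j=\lceil\log n\rceil$ gives coverage $1-\alpha+o(1)$ and radius $(q+o_P(1))/\tau_n$. Step 2 then makes $n^{o(1)}$ calls.

The proofs for this section are in Appendices A and B.

## 5 When is privacy free?

**Theorem 5.1 (Characterization).** Under Assumptions 3.1 and 3.2, conditions (A)–(D) are equivalent to each other and to the following.

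- **(E)** For all $\varepsilon,a>0$, the center of CR-BB satisfies
$$\lim_{j\to\infty}\limsup_n\Pr(\tau_n\|\tilde\theta-\hat\theta_n\|>a)=0.$$

Thus an estimator that can be reproduced under $(100,0.99)$-DP, with full knowledge of $P$, can be matched to any tolerance under $0.01$-DP from black-box access alone.

Under (E), a slowly growing $j=j_n$ reproduces $\hat\theta$ exactly, but the admissible growth depends on $P$. No algorithm can remove this dependence.

**Proposition 5.2.** Let $\mathcal A_n:\mathbb R^n\to\mathbb R$ be $(\varepsilon,\delta_n)$-DP with $\delta_n\to0$. There is a distribution $P$ with finite variance at which $\sqrt n(\mathcal A_n(D_n)-\bar X_n)$ does not tend to zero in probability.

The mean satisfies (A) at every nondegenerate distribution with finite variance, by Corollary 6.3 and Theorem 5.1. Both proofs for this section are in Appendix C.

## 6 Applications

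The proofs for this section are in Appendices D and E.

### 6.1 Estimators for which the bootstrap works

Let $D_n^*$ consist of $n$ draws with replacement from $D_n$.

**Theorem 6.1.** Suppose that $T_n$ is tight, and that the conditional law of $\tau_n(\hat\theta(D_n^*)-\hat\theta_n)$ converges weakly in probability to a fixed Gaussian law $J$. Then (C) holds.

By Theorem 4.6, every such bootstrap consistency theorem yields a purely private confidence region of the same first-order size.

### 6.2 Degenerate U-statistics and cube-root estimators

Call a tight sequence of symmetric statistics $W_n$ *insensitive* if its typical sensitivity tends to zero for every $\omega>0$. Condition (C) says that $T_n$ is insensitive.

**Lemma 6.2.**

1. A tight sum $\sum_i\xi_n(X_i)$ is insensitive if its summands are *negligible*, meaning that $n\Pr(\|\xi_n(X_1)\|>a)\to0$ for all $a>0$.
2. A continuous function of finitely many insensitive sequences is insensitive.
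3. If for every $a>0$ there is an insensitive $W_n^a$ with $\limsup_n\Pr(\|W_n-W_n^a\|>a)\le a$, then $W_n$ is insensitive.

**Corollary 6.3.** Condition (C) holds in each of the following cases.

1. $\hat\theta_n$ is asymptotically linear with a square-integrable influence function, or is a Hadamard directionally differentiable function of such an estimator, and $\tau_n=\sqrt n$.
2. $\hat\theta_n$ is a first-order degenerate U-statistic with a fixed square-integrable kernel, and $\tau_n=n$.
3. $T_n$ is tight and maximizes $Z_n(t)=\sum_i\xi_{n,t}(X_i)$ up to $o_P(1)$. The summands are negligible for each $t$. The process $Z_n$ converges weakly, uniformly on compact sets, to a continuous process $Z$ with an almost surely unique maximizer.

Case 2 removes the bounded-kernel assumption of [PSLM26]. Case 3 contains the cube-root estimators of [KP90, Theorem 1.1], such as the maximum score estimator.

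### 6.3 Estimators for which privacy is not free

**Proposition 6.4.** Let $P$ be uniform on $[0,1]$. Condition (B) fails for both of the following estimators.

1. The maximum $X_{(n)}$, with $\theta=1$ and $\tau_n=n$.
2. The estimator $n^{-1/2}\Phi^{-1}(X_{(n)}^n)$, with $\theta=0$ and $\tau_n=\sqrt n$.

In the second case $T_n$ is exactly standard normal. Bootstrap consistency in Theorem 6.1 therefore cannot be replaced by asymptotic normality.

## 7 Conclusion

For estimators that vary continuously with the sample size, privacy is free exactly when the typical sensitivity is negligible. One resampling algorithm realizes this in every case.

We make no coverage claim for CR-BB when (D) fails, although Lemma 4.4 shows that the rate $1/\tau_n$ remains attainable. Our impossibility results concern the given estimator and do not exclude a different estimator of similar accuracy. Practical constants and growing dimension remain open.

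## References

- [AAS26] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477.
- [Ans52] F. Anscombe. Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.*, 1952.
- [BBDS13] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. *ITCS*, 2013.
- [BD14] R. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.
- [BLMS26] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
- [CDK24] K. Chadha, J. Duchi, R. Kuditipudi. Resampling methods for private statistical inference. arXiv:2402.07131.
- [CH12] K. Chaudhuri, D. Hsu. Convergence rates for differentially private statistical estimation. *ICML*, 2012.
- [DRS22] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
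- [Efr92] B. Efron. Jackknife-after-bootstrap standard errors and influence functions. *JRSS B*, 1992.
- [FDY22] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.
- [Fre75] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- [GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208.
- [GZ89] E. Giné, J. Zinn. Necessary conditions for the bootstrap of the mean. *Ann. Statist.*, 1989.
- [IKMS26] V. Iverson, G. Kamath, A. Mouzakis, A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.
- [KP90] J. Kim, D. Pollard. Cube root asymptotics. *Ann. Statist.*, 1990.
- [LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.
- [Mam92] E. Mammen. Bootstrap, wild bootstrap, and asymptotic normality. *Probab. Theory Related Fields*, 1992.
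- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
- [PR94] D. Politis, J. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, 1994.
- [PSLM26] S. Pandey, P. Sarkar, P.-L. Loh, D. Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460.
- [SBW24] J. Soloff, R. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
- [Smi11] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. *STOC*, 2011.
- [SS26] G. Steinke, T. Steinke. Privately estimating black-box statistics. *COLT*, 2026. arXiv:2510.00322.
- [SSVL25] T. Shoham, M. Shenfeld, N. Velner-Harris, K. Ligett. Differentially private nonparametric confidence intervals under minimal distributional assumptions. arXiv:2511.01303.

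---

Appendix A proves the deletion bounds. Appendix B analyzes CR-BB. Appendix C proves the results of Section 5. Appendix D treats the bootstrap, and Appendix E treats the remaining applications.

## A Deletion bounds

Let $h,g,M$ be as in Section 4.2. For $i\in E$, let $\partial_i(E)$ be the average of $h$ over the $m$-subsets of $E$ that contain $i$, minus its average over those that do not. Writing $e=|E|>m$, we have
$$g(E)-g(E-i)=\frac me\,\partial_i(E).\tag{1}$$

**Lemma A.1.** With averages taken over $i\in E$:

1. $\operatorname{avg}_ig(E-i)=g(E)$.
2. $\operatorname{avg}_i(g(E-i)-g(E))^2\le1/(4(e-m))$.
3. If $e\ge m+2$, then $M(E)\le\operatorname{avg}_iM(E-i)$.

*Proof.* Part 1 holds because each $m$-subset misses exactly $e-m$ indices.

For part 2, let $S$ be a uniform $m$-subset, $\zeta_i=\mathbf 1\{i\notin S\}$ and $\pi=(e-m)/e$. Put
$$c_i=g(E-i)-g(E)=\operatorname{Cov}(h(S),\zeta_i)/\pi.$$
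We have $\sum_ic_i=0$, and $\operatorname{Cov}(\zeta_i,\zeta_l)=-\pi(1-\pi)/(e-1)$ for $i\ne l$. Hence $\operatorname{Var}(\sum c_i\zeta_i)=\pi(1-\pi)\frac e{e-1}\sum c_i^2$. Since $\operatorname{Var}h(S)\le1/4$,
$$\Big(\pi\sum c_i^2\Big)^2=\operatorname{Cov}\Big(h(S),\sum c_i\zeta_i\Big)^2\le\frac{\pi(1-\pi)e}{4(e-1)}\sum c_i^2.$$
Therefore $e^{-1}\sum c_i^2\le m/(4(e-m)(e-1))\le1/(4(e-m))$.

For part 3, the counting argument of part 1 gives $\partial_i(E)=\frac1{e-1}\sum_{l\ne i}\partial_i(E-l)$. Applying (1) to $E$ and to each $E-l$ yields $|g(E)-g(E-i)|\le e^{-1}\sum_{l\ne i}M(E-l)$. ∎

### A.1 Proof of Lemma 4.1

Permuting the input at random preserves privacy and the error probability, so we may assume that $\mathcal A$ is symmetric. Let
$$G=\{D:\Pr(\|\mathcal A(D)-\hat\theta(D)\|>a)\le c\}.$$
Markov's inequality gives $P^n(G)\ge1-\omega$.

Suppose that neighbors $D,D'\in G$ satisfy $\|\hat\theta(D)-\hat\theta(D')\|>2a$. The closed $a$-ball around $\hat\theta(D)$ has probability at least $1-c$ under $\mathcal A(D)$ and at most $c$ under $\mathcal A(D')$. Thus $1-c\le e^\varepsilon c+\delta$, which contradicts the choice of $c$. ∎

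### A.2 Proof of Lemma 4.2

Take $G$ with $P^m(G)\ge1-\omega$, and let $\Delta$ be the sensitivity within $G$. Let $f$ be the fraction of $m$-subsets of $D_n$ that lie outside $G$, so $\mathbb Ef\le\omega$.

Fix $D_n$ and $i$. Draw $S$ uniformly among the $m$-subsets containing $i$. Form $S'$ by replacing $i$ with a uniform index outside $S$. Then $S'$ is uniform among the $m$-subsets avoiding $i$, and $S\sim S'$. Moreover,
$$\Pr(S\notin G)\le\frac{fn}m,\qquad\Pr(S'\notin G)\le\frac{fn}{n-m}.$$
Applying (1) with $h=\varphi(\tau_m\hat\theta)$ gives
$$d_{BL}(H_{D_n},H_{D_n-i})\le\tau_m\Delta+\frac{fn^2}{m(n-m)}.$$
The right side does not depend on $i$. Take expectations, and then the infimum over $G$. ∎

### A.3 Proof of Proposition 4.3

We use Freedman's inequality [Fre75]. Suppose a martingale has increments bounded by $\beta$ and conditional variances summing to at most $v$. Then it ever moves more than $t$ from its initial value with probability at most $2\exp(-t^2/(2v+2\beta t))$.

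Start from $E_0=D_n$ and delete uniformly random records one at a time, obtaining $E_1,\dots,E_r$. The pair $(D_n,D^{-R})$ has the law of $(E_0,E_s)$ for some $s\le r$.

Condition on $D_n$. By Lemma A.1, $g(E_s)$ is a martingale whose conditional variances sum to at most $v$. Its increment after time $s$ is at most $M(E_s)$ in absolute value. Also by Lemma A.1, $M(E_s)$ is a nonnegative submartingale.

Doob's inequality, averaged over $D_n$, gives
$$\Pr\Big(\max_{s\le r}M(E_s)>\beta\Big)\le\mathbb EM(D_{n-r})/\beta.$$
Stop $g(E_s)$ at the first $s$ with $M(E_s)>\beta$. The stopped martingale has increments at most $\beta$, so Freedman's inequality completes the proof. ∎

## B Privacy and Utility for CR-BB

### B.1 Privacy

Fix all subsample indices, the partition and $U$. These are independent of the data. One record affects at most one subsample at each level of the pilot, so $\ell_0$ has sensitivity $1$. Given $\theta^\circ$, so does $\ell_2$.

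Now fix $\theta^\circ$ and change a record in block $l$. The label $u_R$ is unchanged whenever $l\in R$. So if $A$ is admissible in the definition of $\ell_1(z)$ for one dataset, then $A\cup\{l\}$ is admissible for the other. Hence $\ell_1$ has sensitivity $1$.

The pilot, the center and the radius each cost $\varepsilon/3$. ∎

### B.2 Proof of Lemma 4.4

*The pilot.* Work in one coordinate and put $\varepsilon_0=\varepsilon/(6d)$. Call level $s$ *good* if at least three quarters of the $y_{s,i}$ lie within $\rho_s$ of $\theta$.

By tightness, $\sup_N\Pr(|T_N|>2^s)\le1/8$ for all large $s$. For these $s$, Hoeffding's inequality shows that level $s$ is bad with probability at most $e^{-2^s/32}$. Given $a>0$, we can therefore fix $s_1$, independently of $n$, so that all levels $s\ge s_1$ are good with probability at least $1-a$. On this event:

- If $|y-\theta|\le1/\tau_n$, the levels $s\ge s_1$ contribute nothing, so $\ell_0(y)\le2^{s_1}$.
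- If $s_1\le s\le\bar s$ and $|y-\theta|>3\rho_s$, then $\ell_0(y)\ge2^s/4$.

The first fact bounds the normalizing constant below by $c/\tau_n$, with $c>0$ independent of $n$. The radii $\rho_s$ increase with $s$, and Potter's bound for regularly varying sequences gives $\rho_s\le C2^{(\gamma+2)s}/\tau_n$.

Fix $s_2\ge s_1$ and sum over the shells $3\rho_s<|y-\theta|\le3\rho_{s+1}$, treating $|y-\theta|>3\rho_{\bar s}$ separately. The conditional probability that $|\theta^\circ-\theta|>3\rho_{s_2}$ is at most
$$C'\sum_{s\ge s_2}2^{(\gamma+2)s}e^{-\varepsilon_02^s/4}+C'\tau_ne^{-\varepsilon_0(\log^2n)/4}.$$
The first term is below $a$ for large $s_2$, and the second tends to zero. Since $\tau_n\rho_{s_2}$ is bounded in $n$, the pilot error is $O_P(1/\tau_n)$.

*The radius.* Since $\tau_b/\tau_n\to0$, we have $\tau_b\|\theta^\circ-\theta\|=o_P(1)$. The variables $\tau_b\|\hat\theta(S_i)-\theta\|$ are i.i.d., and their CDF tends uniformly to $F$. The DKW inequality and the uniform continuity of $F$ give
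$$\ell_2(y)/b=|F(y)-(1-\alpha)|+o_P(1)\quad\text{uniformly in }y.$$
The grid point nearest to $q$ has loss $o_P(b)$. With probability tending to one, all points farther than $a$ from $q$ have loss at least $c_ab$, for some $c_a>0$. The grid has only $b^2+1$ points, so $\tilde Q\to q$ in probability. ∎

### B.3 Proof of Proposition 4.5

Let $g_z$ be the subsample average with kernel $h=w_z\circ\hat\theta$. Then $(g_z(D_n))_{z\in\Lambda}$ is a probability vector.

*The coupling.* Given $(D_n,\theta^\circ)$, enumerate $\Lambda$ with $\mathcal Z$ first, in its lexicographic order. Let $Y$ be the first point at which the cumulative sum of the $g_z(D_n)$ reaches $U$. Then $Y=z$ with probability $g_z(D_n)$.

Using fresh randomness, draw an $m$-subset $S$ with probability proportional to $w_Y(\hat\theta(S))$. Because $\sum_zw_z=1$, the subset $S$ is uniform given $(D_n,\theta^\circ)$. Because $w_Y(\hat\theta(S))>0$, we have $\tau_m\|Y-\hat\theta(S)\|_\infty\le1/j$. It remains to bound $\Pr(\tilde\theta\ne Y)$.

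*Localization.* Outside an event of probability $L_{n,j}$, both $\theta^\circ$ and $\hat\theta(S)$ are within $j/(3\tau_m)$ of $\theta$. Then $Y\in\mathcal Z$, since $2j/3+1/j\le j$. Also $\mathcal Z$ lies in the nonrandom set
$$\mathcal Z_0=\{z\in\Lambda:\tau_m\|z-\theta\|_\infty\le2j\},$$
which has at most $2^dp$ points.

*All block deletions agree.* Since $n\ge K$, we have $r\le2kn/K\le n/(2j)$ and $n-r-m\ge n/(2j)$. We may therefore apply Proposition 4.3 with
$$v=kj/K,\qquad t=1/(jp^2),\qquad\beta=v/t.$$
The exponent is $t^2/(4v)=kj^2p/4$. As a function of $\tau_m\hat\theta$, the kernel is $j\sqrt d$-Lipschitz, so $\mathbb EM(D_{n-r})\le j\sqrt d\,I(n-r,m)$. Hoeffding's inequality also gives
$$\Pr\big(|\hat g_{R,z}-g_z(D^{-R})|>t\big)\le2e^{-2Kt^2}\le2e^{-kj^2p/4}.$$
By a union bound, $|\hat g_{R,z}-g_z(D_n)|\le2t$ for all $R$ and all $z\in\mathcal Z_0$, except with probability at most
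$$2^dpK^k\Big(\frac{\sqrt d\,K}{kjp^2}I(n-r,m)+4e^{-kj^2p/4}\Big)\le K^{k+1}I(n-r,m)+2^{d+2}p\big(Ke^{-j^2p/4}\big)^k.$$
Here we used $2^d\sqrt d\le p$.

On these events, every cumulative sum in Step 3 is within $2pt$ of the corresponding sum of the $g_z(D_n)$. The variable $U$ falls within $2pt$ of one of the latter sums with probability at most $4p^2t=4/j$. Otherwise $u_R=Y$ for every $R$.

*Selection.* If every $u_R$ equals $Y$, then $\ell_1(Y)=0$ and $\ell_1(z)=k+1$ for $z\ne Y$. Step 4 then misses $Y$ with probability at most $pe^{-\varepsilon(k+1)/6}\le1/j$. Adding the failure probabilities proves the claim. ∎

### B.4 Proof of Theorem 4.6

Privacy was proved in Section B.1. The implication (A) $\Rightarrow$ (B) is trivial. Lemma 4.1 gives (B) $\Rightarrow$ (C), and Lemma 4.2 gives (C) $\Rightarrow$ (D). Part 2 follows from Lemma 4.4 and $\tau_n/\tau_m\to(1-1/j)^{-\gamma}$.

For part 3, fix $j$. The ratio $m/(n-r)$ has a limit in $(0,1)$, so (D) gives $I(n-r,m)\to0$. The pilot does not depend on $j$, so Lemma 4.4 and tightness give $\lim_j\limsup_nL_{n,j}=0$. Since $K$ grows polynomially in $j$,
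$$\eta_j:=\limsup_n\eta_{n,j}\longrightarrow0\quad\text{as }j\to\infty.\tag{2}$$
The variable $\hat\theta(S)$ has the law of $\hat\theta_m$, and $\tilde Q\to q$ in probability. By Proposition 4.5, every limit point of the coverage lies in
$$\big[F(q-\sqrt d/j)-\eta_j,\ F(q+\sqrt d/j)+\eta_j\big].$$
Let $j\to\infty$.

For part 4, $K^{k+1}=\exp(O((\log\log n)^2))=n^{o(1)}$. Lemma 4.2 with $\omega=m^{-c}$ gives $I(n-r,m)=O(jn^{-c})$. Hence $\eta_{n,j}\to0$. Also $\tau_n/\tau_m\to1$, and the same argument applies. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

By Theorem 4.6, it suffices to prove (D) $\Rightarrow$ (E) $\Rightarrow$ (A).

In Proposition 4.5, the pair $(\hat\theta(S),\hat\theta_n)$ has the law of $(\hat\theta_m,\hat\theta_n)$. The ratio $\tau_n/\tau_m$ is bounded uniformly in $j\ge2$. So (2) and Assumption 3.2 give (E).

Assume (E) and fix $\varepsilon$. For each integer $l\ge1$, choose $j_l$ and $N_l>N_{l-1}$ so that CR-BB with parameter $j_l$ satisfies
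$$\Pr(\tau_n\|\tilde\theta-\hat\theta_n\|>1/l)\le1/l\quad\text{for all }n\ge N_l.$$
Using $j_l$ for $N_l\le n<N_{l+1}$ gives an $\varepsilon$-DP sequence that reproduces $\hat\theta$. ∎

### C.2 Proof of Proposition 5.2

We iterate a contamination argument of the kind used for minimax bounds in [BD14]. We may assume that $\sqrt n(\mathcal A_n-\bar X_n)\to0$ in probability at every nondegenerate, finitely supported distribution, since otherwise we are done.

Let $P_0$ be uniform on $\{-1,1\}$, let $n_0=1$, and put $w_s=2^{s+4}$. Given a finitely supported $P_{s-1}$, draw $D\sim P_{s-1}^n$. Form $D'$ by replacing each record with $\sqrt n/w_s$, independently with probability $w_s/n$.

The number $N$ of replacements is tight, and Chebyshev's inequality gives $\Pr(N\ge w_s/2)\ge7/8$. The two sample means satisfy
$$\sqrt n(\bar X'-\bar X)=N/w_s+o_P(1).$$
Let $E_D=\{y:\sqrt n|y-\bar X|>1/4\}$. By group privacy, for every $L$,
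$$\Pr(\mathcal A_n(D')\in E_D)\le\Pr(N>L)+e^{L\varepsilon}\big(\Pr(\mathcal A_n(D)\in E_D)+L\delta_n\big).$$
Letting $n\to\infty$ and then $L\to\infty$ shows that the left side tends to zero. So for all large $n$,
$$\Pr\big(\sqrt n|\mathcal A_n(D')-\bar X'|>1/8\big)\ge3/4.$$
Choose such an $n=n_s\ge2^{s+2}w_sn_{s-1}$, and let $P_s$ be the law of one record of $D'$.

The $P_s$ converge in total variation to some $P$, and
$$n_s\mathrm{TV}(P_s,P)\le\sum_{l>s}n_sw_l/n_l\le1/4.$$
Under $P$, the scaled error therefore exceeds $1/8$ with probability at least $1/2$ at every $n_s$. Step $s$ adds at most $1/w_s$ to the second moment, so $P$ has finite variance. ∎

## D Proof of Theorem 6.1

The bootstrap law given $D_n$ dominates a constant multiple of the corresponding law with one record removed. Distinct translates of a Gaussian cannot dominate each other in this way. The main difficulty is to make this argument work for all $n$ records at once.

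**Step 1: The bootstrap as a subsample average.** Let $m=\lfloor2n/3\rfloor$. The number of distinct indices in $D_n^*$ is $(1-1/e+o_P(1))n$, so it is at most $m$ with probability tending to one.

For a dataset $S$ of size $m$, define a law $\Pi_S$ as follows. Draw the list of nonzero multiplicities of an $n$-out-of-$n$ resample, conditioned to have length at most $m$. Assign these multiplicities to distinct, uniformly chosen records of $S$. Let $\Pi_S$ be the law of $\tau_n(\hat\theta-\theta)$ on the resulting $n$ records.

For $|E|\ge m$, let $\Pi_E$ be the average of $\Pi_S$ over the $m$-subsets $S$ of $E$. By symmetry, $\Pi_{D_n}$ is the bootstrap law conditioned on at most $m$ distinct indices. Writing $J_t$ for $J$ translated by $t$, we obtain
$$d_{BL}(\Pi_{D_n},J_{T_n})=o_P(1),\qquad\Pi_{D_n}\ge\tfrac13\Pi_{D_n-i}\ \text{ for all }i.\tag{3}$$

Put $\sigma(E)=\inf_td_{BL}(\Pi_E,J_t)$. We claim that
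$$\sigma(D_n)=o_P(1),\qquad\sigma(D_{n-1})=o_P(1).\tag{4}$$
The first statement follows from (3). For the second, Lemma A.1(2) and exchangeability give $\int\varphi\,d(\Pi_{D_n}-\Pi_{D_{n-1}})=o_P(1)$ for each bounded $\varphi$. The two random measures have the same mean measure, and these mean measures are tight by (3). On a compact set, the test functions in $d_{BL}$ have a finite uniform net. Hence $d_{BL}(\Pi_{D_n},\Pi_{D_{n-1}})=o_P(1)$, which proves (4).

**Step 2: Rigidity.** For each $a>0$ there is $\kappa>0$ with the following property. If probability measures satisfy $\Pi'\le3\Pi$, and each is within $\kappa$ of the set of translates of $J$, then $d_{BL}(\Pi,\Pi')\le a$.

Otherwise, take counterexamples with $\kappa\to0$ and translate each pair so that $\Pi\Rightarrow J$. The measures $\Pi'\le3\Pi$ are tight. Along a subsequence, therefore, $\Pi'\Rightarrow J_t$ for some $t\ne0$, and $J_t\le3J$.

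Project on the direction $t$. If the projected variance is positive, the likelihood ratio is unbounded. If it is zero, the two laws are mutually singular. Both cases contradict $J_t\le3J$.

**Step 3: A bound on the influence of insertions.** Fix a $1$-Lipschitz $\varphi:\mathbb R^d\to[0,1]$ and take $h(S)=\int\varphi\,d\Pi_S$. Let $\partial(E,x)$ be the contrast $\partial_x(E+x)$ of an appended record $x$, and set
$$\Xi(E)=n\int\partial(E,x)^2\,P(dx).$$
Let $n'=\lfloor5n/6\rfloor$, and let $V(E)$ be the average of $\Xi$ over the $n'$-subsets of $E$. By (1), Lemma A.1(2) and exchangeability, for large $n$,
$$\mathbb EV(D_n)=\mathbb E\,\Xi(D_{n'})\le\frac{n\,(n'+1)^2}{4m^2(n'+1-m)}\le3.$$
The contrast $\partial(E,x)$ is the average of $\partial(E',x)$ over the $n'$-subsets $E'$ of $E$. Jensen's inequality therefore gives $\Xi\le V$. At least one sixth of the $n'$-subsets of $D_n$ avoid any given index, so
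$$\Xi(D_n-i)\le V(D_n-i)\le6V(D_n)\quad\text{for all }i.\tag{5}$$

**Step 4: No record is influential.** Suppose that $M(D_n)>a$, $\sigma(D_n)\le\kappa$ and $V(D_n)\le C$. Let $i$ attain $M(D_n)$. Then:

- $|\partial(D_n-i,X_i)|>a$, by (1);
- $\sigma(D_n-i)>\kappa$, by (3) and Step 2;
- $\Xi(D_n-i)\le6C$, by (5).

Given $D_n-i$, Chebyshev's inequality bounds the probability of the first event by $\Xi(D_n-i)/(na^2)$. The other two events depend only on $D_n-i$. Summing over $i$ gives
$$\Pr(M(D_n)>a)\le\Pr(\sigma(D_n)>\kappa)+\frac3C+\frac{6C}{a^2}\Pr(\sigma(D_{n-1})>\kappa).$$
Let $n\to\infty$ and then $C\to\infty$. By (4), $M(D_n)=o_P(1)$.

**Step 5: Back to the estimator.** Two neighbors in $\{M\le a\}$ share $n-1$ records, so their values of $g$ differ by at most $2a$. Thus $g(D_n)$ is insensitive.

Take $\varphi(x)=\Phi(x_l)$. By (3), $g(D_n)=\psi(T_{n,l})+o_P(1)$, where $\psi(t)=\int\Phi(t+x_l)\,J(dx)$ is continuous and strictly increasing. Clip $g(D_n)$ to $[\psi(-C),\psi(C)]$ and apply $\psi^{-1}$. This continuous function of $g(D_n)$ equals $T_{n,l}+o_P(1)$ on $\{|T_{n,l}|\le C\}$. By tightness and Lemma 6.2, each coordinate of $T_n$ is insensitive, and hence so is $T_n$. ∎

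## E Proofs for the remaining applications

### E.1 Proof of Lemma 6.2

For part 1, use $G=\{\max_i\|\xi_n(X_i)\|\le a\}$. Its probability tends to one, and the sensitivity within it is at most $2a$.

For part 2, intersect the sets $G$ of the arguments with the event that the arguments lie in a large compact set. Then use uniform continuity.

For part 3, the approximation implies tightness. Intersect the set $G$ for $W_n^a$ with $\{\|W_n-W_n^a\|\le a\}$. This adds at most $2a$ to the sensitivity and $a+o(1)$ to the excluded probability. ∎

### E.2 Proof of Corollary 6.3

*Case 1.* If $\mathbb E\|\psi(X_1)\|^2<\infty$, then the summands $\psi(X_i)/\sqrt n$ are negligible. The delta method gives $T_n=\phi'(n^{-1/2}\sum_i\psi(X_i))+o_P(1)$, where the Hadamard directional derivative $\phi'$ is continuous. Apply Lemma 6.2.

*Case 2.* By the Hoeffding decomposition, $T_n$ is a constant multiple of
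$$(n-1)^{-1}\sum_{i\ne i'}h_2(X_i,X_{i'}),$$
up to $o_P(1)$. Here $h_2$ is the second projection of the kernel. Expand $h_2=\sum_l\lambda_le_l\otimes e_l$ in $L^2$, with centered orthonormal $e_l$.

Keeping the first $L$ terms changes the displayed sum by at most $4\sum_{l>L}\lambda_l^2$ in mean square. By the law of large numbers, the truncated sum equals
$$\sum_{l\le L}\lambda_l\Big[\Big(n^{-1/2}\sum_ie_l(X_i)\Big)^2-1\Big]+o_P(1).$$
Apply Lemma 6.2.

*Case 3.* In any subsequential limit $(Z,T)$ of $(Z_n,T_n)$, the point $T$ maximizes $Z$. So $(Z_n,T_n)\Rightarrow(Z,t^*)$, where $t^*$ is the unique maximizer. For a finite grid $\Gamma$ and $\beta>0$, put
$$\Psi(Z)=\frac{\sum_{t\in\Gamma}t\,e^{\beta Z(t)}}{\sum_{t\in\Gamma}e^{\beta Z(t)}}.$$
Given $a>0$, first take a large ball, then a fine grid $\Gamma$ in it, and then a large $\beta$. Continuity of $Z$ and uniqueness of $t^*$ give $\Pr(\|\Psi(Z)-t^*\|\ge a)\le a$. By the portmanteau theorem,
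$$\limsup_n\Pr(\|\Psi(Z_n)-T_n\|\ge a)\le a.$$
The statistic $\Psi(Z_n)$ is a continuous function of finitely many insensitive sums. Apply Lemma 6.2.

In [KP90], $\xi_{n,t}=n^{-1/3}f(\cdot,\theta+tn^{-1/3})$ for a criterion function $f$ with $f(\cdot,\theta)=0$. Their Lindeberg condition and Markov's inequality give negligibility. ∎

### E.3 Proof of Proposition 6.4

For the maximum, take $m=\lfloor n/2\rfloor$ and $h(S)=\min\{1,m(1-\max S)\}$. This is a $1$-Lipschitz function of $\tau_m\hat\theta(S)$. Let $i$ index the largest record. By (1),
$$g(D_n-i)-g(D_n)\ge\frac mn\Big(\min\{1,m(1-X_{(n-1)})\}-\min\{1,m(1-X_{(n)})\}\Big).$$
The pair $n(1-X_{(n)},\,1-X_{(n-1)})$ converges in law to the first two arrival times of a unit-rate Poisson process. The expectation of the right side therefore has a positive limit. So (D) fails, and by Theorem 4.6(1), so do (C) and (B).

For the second estimator, $n(1-X_{(n)})=-\log\Phi(T_n)+o_P(1)$. If $T_n$ were insensitive, Lemma 6.2 would give (C) for the maximum, which we have just excluded. So (C), and with it (B), fails here too. ∎
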